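# Two-step variable selection in quantile regression at the exact signal threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, including the constant, the signal strength needed for consistent variable selection in ultra-high dimensional quantile regression. Let $p$ be the number of covariates and $s$ the number of relevant ones. We give a polynomial-time two-step procedure that selects the true model when every nonzero coefficient is at least $(1+\varepsilon)(\sqrt{2\log p}+\sqrt{2\log s})$ oracle standard errors from zero. For sub-Gaussian designs it suffices that $s^{5/2}\log p=o(n)$ and $s\le p^{c}$ for a constant $c>0$. The design distribution is unknown, its second moment matrix is restricted only by eigenvalue bounds, and the errors may be heteroscedastic and heavy tailed. Conversely, at every such design and near every admissible error distribution, all selectors fail at $(1-\varepsilon)(\sqrt{2\log p}+\sqrt{2\log s})$ efficient standard errors. The bounds match for homoscedastic errors, and in general after efficient weighting. Best subset selection can miss the threshold by an arbitrarily large factor.

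**Key words:** LASSO; quantile regression; high dimensional; selection consistency; sharp threshold

## 1 Introduction

Quantile regression relates covariates to a conditional quantile of the response, and it requires neither error moments nor a constant error scale [1]. When the number $p$ of covariates exceeds the sample size $n$, a basic task is to find the $s$ covariates that affect this quantile. This can be done only if the nonzero coefficients are large enough. We ask exactly how large they must be.

Most existing methods descend from the LASSO [2] and the adaptive LASSO [3]. Rates of convergence for $\ell_1$-penalized quantile regression were obtained in [4]. Fan [5] followed an $\ell_1$ screening step by an adaptive LASSO step. That paper gives selection consistency when $s\sqrt{\log p}=o(n^{3/20})$ and the smallest signal is of larger order than $\sqrt{s\log p/n}$. Nonconvex penalties were studied in [6, 7]. By smoothing and repeated reweighting, [8] lowered the required signal to a constant multiple of $\sqrt{\log p/n}$, which is the optimal order. Recent work treats ranges of quantile levels [9] and grouped covariates [10]. To our knowledge, no published result identifies the optimal constant.

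Constants are known for some Gaussian mean models. In the sequence model the threshold is asymptotically $\sqrt{2\log p}+\sqrt{2\log s}$ standard deviations [11]. For independent Gaussian covariates, [12] gave a nearly optimal two-stage method, and [13] attained the exact constant when $s=O(\log p)$. Optimal phase diagrams for sparse Gram matrices and randomly placed signals appear in [14, 15]. Sample complexity under general dependence is studied in [16]. The main difficulty with dependent covariates is that the effects of relevant covariates can cancel, in groups of any size.

This paper shows that the threshold $\sqrt{2\log p}+\sqrt{2\log s}$ holds in quantile regression, provided each coefficient is measured in its *oracle* standard error, that is, its standard error when the true model is known. The support, the signs and the correlation pattern are arbitrary. Our first step starts from the LASSO and then adds and deletes variables along a graph estimated from the data. Our second step tests each remaining coefficient. Compared with [5], the required signal is smaller by more than the order $\sqrt s$, and larger models are allowed. Compared with [8], the constant in the signal condition is explicit, and we prove a matching semiparametric lower bound.

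Several ingredients are borrowed. Screening followed by cleaning is due to [17]. Searching connected sets of a thresholded Gram matrix is the idea of graphlet screening [15], and the low complexity of connected sets is also used in [18]. Forward–backward search comes from [19], the quadratic surrogate for the check loss from [20], and the use of a pilot subsample from [12, 13]. What is new is the analysis showing that moves of bounded size recover cancelling groups of unbounded size, with no loss in the constant.

Section 2 describes the procedure, and Section 3 states its properties and the lower bound. Section 4 discusses tuning and gives two examples. All proofs are in the Appendix.

## 2 Proposed variable selection method

Fix $0<\tau<1$. Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)$, where $x\in\mathbb R^p$ and
$$y=x^T\beta_0+e,\qquad P(e<0\mid x)=\tau. \tag{1}$$
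Let $S$ be the support of $\beta_0$, let $s=|S|$, and let $k$ be a known upper bound on $s$. Write $L=\log p$, $\psi(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi(u)$. Index sets used as subscripts denote subvectors and submatrices.

The procedure uses an accuracy $\varepsilon\in(0,1)$, a bandwidth $h$, constants $C_0,C_1$ and an integer $K$. Put
$$m=\lfloor \varepsilon n/4\rfloor,\qquad N=n-m,\qquad a_n=\sqrt{\frac{N}{\tau(1-\tau)}},\qquad \lambda=C_0\sqrt{\frac Lm},$$
$$\ell=\frac LK+\log k,\qquad \nu=C_1\ell,\qquad \gamma=\frac h{\sqrt k}+\frac1{kL},\qquad t_n=\Big(1+\frac\varepsilon4\Big)\sqrt{2L}.$$

**Step 1 (screening).** Minimize $m^{-1}\sum_{i\le m}\rho_\tau(y_i-x_i^T\beta)+\lambda\|\beta\|_1$. Set to zero all entries of the minimizer with modulus at most $\lambda$. Call the result $\tilde\beta$ and its support $A_0$. With $r_i=y_i-x_i^T\tilde\beta$, compute
$$H=\frac1{2hN}\sum_{i>m}I(|r_i|\le h)x_ix_i^T,\qquad \hat\Sigma=\frac1N\sum_{i>m}x_ix_i^T,\qquad g=\frac1N\sum_{i>m}x_i\psi(r_i).$$
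Let $z=a_n(H\tilde\beta+g)$ and $q(v)=v^THv-2z^Tv$. For an index set $A$, let $\theta^A$ minimize $q$ over vectors supported on $A$, so that $\theta^A_A=H_{AA}^{-1}z_A$. Define
$$q(A)=q(\theta^A),\qquad w^A=z-H\theta^A,\qquad \hat\sigma_{j,A}^2=[H_{AA}^{-1}\hat\Sigma_{AA}H_{AA}^{-1}]_{jj}.$$

Let $G$ be the graph on $\{1,\dots,p\}$ that joins $i\ne j$ when $|H_{ij}|>\gamma$. Given the current model $A$, a connected set $B$ with $|B|\le K$ is *eligible* if at least one of the following holds:

- (i) $B\cap A\neq\emptyset$;
- (ii) $|B|=K$;
- (iii) $|(H_{BB}^{-1}w^A_B)_j|>t_n\hat\sigma_{j,B}$ for some $j\in B$.

Starting from $A=A_0$, make the following moves in any order until neither is available:

- add an eligible $B$ for which $q(A)-q(A\cup B)>2\nu|B\setminus A|$;
- delete a $j\in A$ for which $q(A\setminus\{j\})-q(A)\le\nu$.

Call the final model $\tilde S$. If a singular matrix is met or $n$ moves have been made, stop and put $\tilde S=\emptyset$.

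**Step 2 (selection).** Select
$$\hat S=\{j\in\tilde S:\ |\theta_j^{\tilde S}|>t_n\hat\sigma_{j,\tilde S}\}.$$
Let $\hat\beta$ be the unpenalized quantile regression estimator on $\hat S$, computed from all $n$ observations.

The eligibility rule has a simple motivation. A single irrelevant covariate may have a standardized score as large as $\sqrt{2L}$. However, $G$ has few connected sets. Large connected sets, and sets attached to the true model, therefore carry squared noise of only $O(\ell)$ per variable, and they can be judged at the low level $\nu$. Only small isolated sets must pass a test at level $t_n$.

## 3 Asymptotic properties

We let $n\to\infty$, with $p,s,k,\beta_0$ and the distribution of $(x,e)$ depending on $n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_0$ counts nonzero entries. Let $f(\cdot|x)$ be the conditional density of $e$. Define
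$$\Sigma=E(xx^T),\qquad J=E\{f(0|x)xx^T\},\qquad \sigma_{j,A}^2=[J_{AA}^{-1}\Sigma_{AA}J_{AA}^{-1}]_{jj}.$$
For $j\in S$, the usual sandwich standard error of the oracle estimator is
$$\mathrm{se}_j=\sigma_{j,S}\sqrt{\tau(1-\tau)/n}.$$
Number the covariates so that $S=\{1,\dots,s\}$ and $|\beta_{0j}|/\mathrm{se}_j$ is nondecreasing on $S$. In the conditions below, $c_1,\dots,c_7$ are fixed positive constants.

**C1.** Each coordinate of $x$ has sub-Gaussian norm at most $c_1$. The number $b_n\ge1$ bounds the sub-Gaussian norm of $v^Tx$ for all unit $v$ with $\|v\|_0\le k$.

**C2.** $p\ge n$, $1\le s\le k$, and $b_n^2k^{5/2}\log p=o(n)$.

**C3.** For all $x$, the density $f(\cdot|x)$ is bounded by $c_2$ and is Lipschitz with constant $c_3$, and $f(0|x)\ge c_4$.

**C4.** The eigenvalues of $\Sigma$ lie in $[c_5,c_6]$, and $E|v^Tx|^3\le c_7$ for all unit $v$ with $\|v\|_0\le k$.

**C5.** For $j=1,\dots,s$,
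$$|\beta_{0j}|\ge(1+\varepsilon)\big(\sqrt{2\log p}+\sqrt{2\log j}\big)\,\mathrm{se}_j\qquad\text{and}\qquad|\beta_{0j}|\ge\sqrt{K\log k/n}.$$

We call $\tau,c_1,\dots,c_7$ the model constants. Throughout, $h=(b_n^2L/n)^{1/5}$. The numbers $C_0$, $C_1$ and $K/C_1$ are fixed and exceed a bound that depends only on the model constants. In particular, $K$ does not depend on $\varepsilon$.

In C1, $b_n$ is bounded for a sub-Gaussian design vector, and one can always take $b_n=O(\sqrt k)$. Conditions C3 and C4 are of the same kind as in [5]. No irrepresentable condition is imposed, and no sparsity of $\Sigma$, $J$ or their inverses. Since $\mathrm{se}_j\asymp n^{-1/2}$, the second part of C5 follows from the first when $k\le p^{c}$ for a small constant $c>0$. This covers the ultra-high dimensional case $\log p/\log n\to\infty$, where $\sqrt{2\log j}$ is negligible as well.

The first theorem concerns the screening step.

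**Theorem 1.** *Under C1–C5, Step 1 stops after $O_p(s)$ moves, and*
$$P(\tilde S\supseteq S)\to1,\qquad|\tilde S|=O_p(s),\qquad\|a_n^{-1}\theta^{\tilde S}-\beta_0\|=O_p\big(\sqrt{s\log p/n}\big).$$

The screened model may still contain irrelevant covariates. The second step removes all of them.

**Theorem 2.** *Under C1–C5, $P(\hat S=S)\to1$. Hence $\hat\beta$ is the oracle quantile regression estimator with probability tending to one, and $\|\hat\beta-\beta_0\|=O_p(\sqrt{s/n})$.*

These conclusions hold for every sequence of models satisfying the conditions, so they hold uniformly over such models. If the boundedness assumption of [5] is read as a uniform bound on the covariates, then for $p\ge n$ the conditions of [5] imply C1–C5 with $k=\lfloor(n/L)^{1/4}\rfloor$.

We now show that the constant in C5 is exact. Fix the distribution of $x$ and the density $f$. The semiparametric information matrix [21] and the efficient standard errors are
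$$\mathcal I=\frac{E\{f(0|x)^2xx^T\}}{\tau(1-\tau)},\qquad \mathrm{se}^*_{j,S}=\sqrt{[\mathcal I_{SS}^{-1}]_{jj}/n}.$$
Put $t^*=\sqrt{2\log p}+\sqrt{2\log s}$. Let $\Theta(a)$ be the set of vectors $\beta$ whose support $S$ has $s$ elements and which satisfy $|\beta_j|\ge a\,t^*\mathrm{se}^*_{j,S}$ on $S$. Let $\mathcal N_\eta$ be the set of conditional error densities that have $\tau$th quantile zero, are $2c_3$-Lipschitz, and are uniformly within $\eta$ of $f$. Define
$$R_n(a,\eta)=\inf_{\bar S}\ \sup_{\beta\in\Theta(a),\ \tilde f\in\mathcal N_\eta}P_{\beta,\tilde f}(\bar S\ne\operatorname{supp}\beta).$$
The infimum is over all selectors, including those that know $s$, $f$ and the distribution of $x$.

**Theorem 3.** *Assume C1–C4 with $k=s$.*

*(a) If $a<1$ and $s^2\log p\,\log n=o(n)$, then $R_n(a,\eta)\to1$ for every $\eta>0$.*

*(b) There is $c>0$, depending only on the model constants, with the following property. If $a>1$ and $s\le p^c$, then $R_n(a,\eta)\to0$ for all sufficiently small $\eta$. This is achieved by applying the procedure of Section 2 to $(\omega_iy_i,\omega_ix_i)$, where $\omega_i=f(0|x_i)$.*

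The extra condition in (a) follows from C2 whenever $\log p=O(n^\alpha)$ for some $\alpha<1$. If $f(0|x)$ does not depend on $x$, then $\mathrm{se}_j=\mathrm{se}_{j,S}^*$ and no weights are needed. In that case the procedure attains the exact threshold without knowing the design distribution or the error distribution.

## 4 Tuning and examples

### 4.1 Tuning methods

The constants $C_0,C_1,K$ require only bounds on the model constants. Each move examines at most $Kp^K$ sets, so the running time is polynomial. With probability tending to one, $G$ has maximal degree $O(k^2L^2)$, and the number of sets is then only $O(p(kL)^{4K})$. The value of $K$ given by our proof may be large. We report no numerical experiments and make no claim about finite sample performance.

The weights in Theorem 3(b) may be estimated. Suppose that $\hat\omega$ is computed from $o(n)$ observations set aside, lies between two positive constants, and satisfies $E_x|\hat\omega(x)-f(0|x)|\to0$ in probability. By Hölder's inequality and C4, the $S\times S$ blocks of the weighted versions of $J$ and $\Sigma$ then differ from $\tau(1-\tau)\mathcal I_{SS}$ by $o_p(1)$. Theorem 2, applied conditionally on $\hat\omega$, gives the efficient threshold. Without such an estimator, Theorem 2 still applies with the sandwich standard errors.

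### 4.2 Two examples

Let $x\sim N(0,\Sigma)$. Let $e$ be independent of $x$ and normal, with variance one and $\tau$th quantile zero. Assume C2 with $k=s$.

**Proposition 1.** *Fix any $R>1$.*

*(a) There are a fixed $s$, matrices $\Sigma$ satisfying C4, and vectors $\beta_0$ with $|\beta_{0j}|\ge R\sqrt{2L}\,\mathrm{se}_j$ on $S$, such that the model of size $s$ with the smallest check loss differs from $S$ with probability tending to one.*

*(b) If $s\ge p^{\alpha}$ for a fixed $\alpha>0$, there are matrices $\Sigma$ satisfying C4, with constants depending on $R$ and $\alpha$, for which the following holds. The worst-case error probability of every selector, over $s$-sparse vectors with $|\beta_{0j}|\ge Rt^*\mathrm{se}_j$ on $S$, tends to one.*

Our procedure is consistent in example (a), whereas exhaustive search with known $s$ is not. Suboptimality of $\ell_0$ methods under cancellation was observed for Gaussian mean regression in [14, 15]. Example (b) shows that the second part of C5 cannot be deleted, and that the exponent $c$ in Theorem 3(b) must depend on the model constants. We do not determine the exact threshold for $s>p^c$, and we do not claim that the exponent $5/2$ in C2 is optimal.

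## Appendix: Proofs

The letters $C,c$ denote positive constants that depend only on the model constants. Constants called $M,M_0,M_1,\dots$, and those hidden in $O(\cdot)$ and $o(\cdot)$, may also depend on $\varepsilon,C_0,C_1,K$. For vectors and matrices, $O$ and $o$ refer to the norm $\|\cdot\|$. By C2,
$$kh^2\to0,\qquad k\gamma\to0,\qquad h^2=o(\gamma),\qquad L/K\le\ell\le2L.$$
We will use Knight's identity
$$\rho_\tau(e-u)-\rho_\tau(e)=-u\psi(e)+\int_0^u\{I(e\le t)-I(e\le0)\}\,dt,\qquad e\ne0. \tag{2}$$

Lemma 1 controls the pilot estimator by a standard argument (compare [4]). Lemmas 2 and 3 reduce the problem to a linear model with nearly Gaussian tails. Lemma 4 bounds the noise on the sets that Step 1 can visit.

**Lemma 1.** *Under C1–C4, $|A_0|=O_p(s)$ and $\|\tilde\beta-\beta_0\|=O_p(\sqrt{sL/n})$. The oracle estimator has error $O_p(\sqrt{s/n})$.*

**Proof.** Let $Q_m(d)=m^{-1}\sum_{i\le m}\{\rho_\tau(e_i-x_i^Td)-\rho_\tau(e_i)\}$ and $Q=EQ_m$. By (2) and C3, $Q(d)\ge c\|d\|^2-CE|x^Td|^3$.

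On the cone $\mathcal C=\{d:\|d_{S^c}\|_1\le3\|d_S\|_1\}$ we have $\|d\|_1\le4\sqrt s\|d\|$. Splitting $d$ into blocks of $s$ entries in decreasing order of modulus gives
$$(E|x^Td|^3)^{1/3}\le C(\|d\|+\|d\|_1/\sqrt s)\le C\|d\|.$$
Thus $Q(d)\ge c\|d\|^2$ for $d\in\mathcal C$ with $\|d\|\le c$. By symmetrization and contraction,
$$E\sup_{d\in\mathcal C,\ \|d\|\le r}|Q_m(d)-Q(d)|\le Cr\sqrt{sL/m}. \tag{3}$$

With probability tending to one, $\|m^{-1}\sum_{i\le m}x_i\psi(e_i)\|_\infty\le\lambda/2$. On this event, convexity shows that the LASSO error $\bar d$ lies in $\mathcal C$. Also $Q_m(t\bar d)\le\lambda\|t\bar d\|_1$ for $0\le t\le1$.

Suppose that $\|\bar d\|\ge r=M\sqrt{sL/m}$ with $M$ large. Then some $d\in\mathcal C$ of norm $r$ satisfies $Q(d)-Q_m(d)\ge cr^2/2$. By (3) and Markov's inequality, this has probability $O(1/M)$. The first two claims follow, because $|A_0|\le s+\|\bar d\|_1/\lambda$ and $\|\tilde\beta-\beta_0\|\le\|\bar d\|+\lambda\sqrt s$.

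For the oracle estimator, repeat the argument with $n$ observations, $\lambda=0$ and $d$ supported on $S$. The bound in (3) becomes $Cr\sqrt{s/n}$. ∎

Put $\delta=\beta_0-\tilde\beta$. To prove Theorems 1 and 2, we may now fix $M_0$ and condition on the first $m$ observations, assuming that
$$|A_0|\le M_0s,\qquad\|\delta\|\le M_0\sqrt{sL/n}.$$
All bounds below are uniform over such outcomes. Note that $h+\|\delta\|=o(k^{-1/2})$. Define
$$\theta=a_n\beta_0,\qquad\zeta=z-H\theta,\qquad\xi=a_n(g-Eg),\qquad\bar H=EH.$$

Call a set *small* if it has at most $Mk$ elements. Lemmas 2–4 hold for every fixed $M$, so they also apply to unions of boundedly many small sets. By splitting into blocks, the moment bounds of C1 and C4 extend to unit vectors with small support, up to factors $O(1)$.

**Lemma 2.** *We have $\|\bar H\|\le C$. With probability tending to one, $\max_{i,j}|H_{ij}-\bar H_{ij}|\le\gamma/2$ and, uniformly over small $U$,*
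$$(H-\bar H)_{UU}=o(k^{-1/2}),\qquad(H-J)_{UU}=o(k^{-1/2}),$$
$$(\hat\Sigma-\Sigma)_{UU}=o(1),\qquad(\zeta-\xi)_U=o(\sqrt L).$$

**Proof.** We have $\bar H=E\{\bar f(x)xx^T\}$, where $\bar f(x)=(2h)^{-1}\int_{-h}^hf(u-x^T\delta|x)\,du$. Here $0\le\bar f\le c_2$ and $|\bar f(x)-f(0|x)|\le c_3(h+|x^T\delta|)$. Hence $\|\bar H\|\le C$, and Hölder's inequality gives $(\bar H-J)_{UU}=O(h+\|\delta\|)$.

Let $v$ be a unit vector with small support, and let $X=(2h)^{-1}I(|r_i|\le h)(v^Tx_i)^2$. For integers $d\ge2$,
$$EX^d\le c_2(2h)^{1-d}(E|v^Tx|^3)^{2/3}(E|v^Tx|^{6d-6})^{1/3}\le d!\,\{O(b_n^2/h)\}^{d-1}.$$
Apply Bernstein's inequality on $1/4$-nets of the unit spheres of all small supports. These nets contain $e^{O(kL)}$ points in total. Since $b_n^2L/(nh)=h^4$, we obtain
$$(H-\bar H)_{UU}=O(\sqrt k\,h^2+kh^4)=o(k^{-1/2}).$$
The same argument without the kernel treats $\hat\Sigma$. For the $p^2$ individual entries, Bernstein's inequality gives the bound $O(h^2)=o(\gamma)$.

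Finally, C3 gives $|v^T(Eg-J\delta)|\le CE\{|v^Tx|(x^T\delta)^2\}=O(\|\delta\|^2)$. Since $\zeta-\xi=a_n(Eg-J\delta)+a_n(J-H)\delta$, it follows that $(\zeta-\xi)_U=o(k^{-1/2})\sqrt n\|\delta\|=o(\sqrt L)$. ∎

**Lemma 3.** *Uniformly over $v\neq0$ with small support and $0\le t=O(\sqrt{kL})$,*
$$P\big(|v^T\xi|\ge t\sqrt{v^T\Sigma v}\big)\le2\exp\{-(1-o(1))t^2/2\}.$$

**Proof.** Take $\|v\|=1$. Then $v^T\xi=N^{-1/2}\sum_{i>m}X_i$, where $X_i$ is the centered version of $v^Tx_i\psi(r_i)/\sqrt{\tau(1-\tau)}$. Since $\psi(r_i)=\psi(e_i)$ unless $|e_i|\le|x_i^T\delta|$, we have $EX_i^2\le v^T\Sigma v+O(\|\delta\|)$. Moreover $E|X_i|^3=O(1)$, and $X_i$ has sub-Gaussian norm $O(\min\{b_n,\sqrt k\})$.

Let $u=O(\sqrt{kL/n})$, so that $ub_n\to0$. The inequality $\exp(a)\le3+a^2\exp(a)$ for $a\ge0$, together with C2, gives
$$E\{|X_i|^3\exp|uX_i|\}\le O(1)+O(u^2b_n^2k^{3/2})=O(1).$$
Taylor's formula now yields $E\exp(uX_i)\le\exp\{u^2(v^T\Sigma v+o(1))/2\}$. Chernoff's bound completes the proof. ∎

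For the analysis we use a finer graph $G^*$, which joins $i\ne j$ when $|\bar H_{ij}|>1/(2k^2L)$. It is nonrandom under our conditioning. The rows of $\bar H$ have bounded norm, so the degrees of $G^*$ are at most $D=Ck^4L^2$. On the event of Lemma 2, $G$ is a subgraph of $G^*$, and the same reasoning bounds its degrees by $C\gamma^{-2}$.

Two sets are *separated* if they are disjoint and no edge of $G^*$ joins them. A set is *anchored* if each of its $G^*$-components either has at least $K$ elements or is not separated from $S\cup A_0$. On the event of Lemma 2, the following facts hold uniformly over small sets.

**(F1)** The eigenvalues of $H_{UU}$, $J$, $\hat\Sigma_{UU}$ and $\Sigma$ lie in an interval $[\mu,\Lambda]\subset(0,\infty)$ that depends only on the model constants. Thus all $\sigma_{j,U}$ and $\hat\sigma_{j,U}$ lie in $[c,C]$.

**(F2)** If $U$ and $U'$ are separated, then $\|H_{UU'}\|\le Mk/(2k^2L)+o(k^{-1/2})=o(k^{-1/2})$.

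**(F3)** If $j\in Q\subseteq U$ and $H_{Q,U\setminus Q}=o(1)$, then $\hat\sigma_{j,U}$, $\hat\sigma_{j,Q}$, $\sigma_{j,U}$ and $\sigma_{j,Q}$ differ by $o(1)$. Indeed, removing the off-diagonal blocks changes $H_{UU}^{-1}$ by $o(1)$.

**Lemma 4.** *With probability tending to one, the following hold.*

*(a) Every small anchored set $F$ satisfies*
$$\|\xi_F\|^2+\|\xi_F-J_{FS}J_{SS}^{-1}\xi_S\|^2\le C\ell|F|.$$

*(b) Every set $B$ with $|B|\le K$ and every $j\in B$ satisfy*
$$|(J_{BB}^{-1}\xi_B)_j|\le(1+\varepsilon/8)\sqrt{2L}\,\sigma_{j,B}.$$

*(c) Every $j\in S$ satisfies*
$$|(J_{SS}^{-1}\xi_S)_j|\le\{\sqrt{2\log j}+(\varepsilon/8)\sqrt{2L}\}\sigma_{j,S}.$$

**Proof.** (a) We first count anchored sets of size $d$. There are at most $2^d$ lists of component sizes. For a component of size $i\ge K$, choose a root in at most $p\le p^{i/K}$ ways. For a smaller component, choose a root in or adjacent to $S\cup A_0$, in at most $(D+1)(M_0+1)k$ ways. Given the root, a walk around a spanning tree specifies the component in at most $D^{2i}$ ways. For large $n$, the count is therefore at most
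$$\{2D^2(D+1)(M_0+1)k\,p^{1/K}\}^d\le\exp(13\ell d).$$

Each norm in (a) is at most twice a maximum over a net of $5^d$ points. Each term in this maximum has the form $v^T\xi$, with $v$ nonrandom, supported on $F\cup S$, and $\|v\|\le1+\Lambda/\mu$. Apply Lemma 3 with $t^2=40\ell d$ and sum over $d\ge1$. The total probability tends to zero because $\ell\to\infty$.

(b) Consider the graph with edges $|J_{ij}|>1/L$, whose degrees are at most $CL^2$. It has $p^{1+o(1)}$ connected sets of size at most $K$. Lemma 3 and a union bound give (b) for these sets, with $\varepsilon/9$ in place of $\varepsilon/8$. Taking singletons shows that $\|\xi\|_\infty\le C\sqrt L$.

For a general $B$, let $B'$ be the component of $j$ in $B$ for this graph. The $j$th row of $J_{BB}^{-1}$ differs by $O(1/L)$ from the $j$th row of $J_{B'B'}^{-1}$ padded with zeros. So (b) for $B$ follows from the sharper bound for $B'$.

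(c) By Lemma 3, the failure probability is at most
$$2\sum_{j\le s}\exp\{-(1-o(1))(\log j+\varepsilon^2L/64)\}\le p^{-\varepsilon^2/64+o(1)}.\qquad∎$$

**Proof of Theorem 1.** We work on the events of Lemmas 2 and 4, with $n$ large.

*First, we examine the fit on the true model.* Write $\theta^\circ=\theta^S$ and $w^\circ=w^S$. The set $S$ is anchored, so $\xi_S=O(\sqrt{kL})$. By Lemma 2, for small $F$,
$$\theta_S^\circ-\theta_S=H_{SS}^{-1}\zeta_S=J_{SS}^{-1}\xi_S+o(\sqrt L),\qquad w^\circ_F=\xi_F-J_{FS}J_{SS}^{-1}\xi_S+o(\sqrt L).$$
Hence every small anchored $F$ satisfies
$$\|\zeta_F\|^2+\|w^\circ_F\|^2\le C\ell|F|. \tag{4}$$
Since $(1+\varepsilon)\sqrt{N/n}\ge1+\varepsilon/2$, C5 and Lemma 4(c) give
$$|\theta_j^\circ|\ge(1+\varepsilon/3)\sqrt{2L}\,\sigma_{j,S},\qquad j\in S. \tag{5}$$
Also $|\theta^\circ_j-\theta_j|\le C\sqrt L\le C|\theta_j^\circ|$, so $|\theta_j^\circ|\ge c|\theta_j|\ge c\sqrt{K\log k}$. Together with (5), this yields
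$$|\theta_j^\circ|^2\ge cK\ell,\qquad j\in S. \tag{6}$$

*Second, we bound the length of the search.* Let $A$ be the current model. Let $W$ be the union of $S$, $A_0$ and all sets added so far. Let $n_+$ be the sum of $|B\setminus A|$ over the additions so far. Then $|W|\le s+|A_0|+n_+$, and at most $|A_0|+n_+$ deletions have occurred. By the rules for the moves,
$$q(A)\le q(A_0)-\nu n_++\nu|A_0|. \tag{7}$$

Suppose that $W$ is small and anchored. We have $q(v)-q(\theta)=(v-\theta)^TH(v-\theta)-2\zeta^T(v-\theta)$. By (4), every $v$ supported on $W$ therefore satisfies
$$\tfrac\mu2\|v-\theta\|^2-C\ell|W|\le q(v)-q(\theta)\le2\Lambda\|v-\theta\|^2+C\ell|W|.$$
Use the lower bound at $v=\theta^A$ and the upper bound at $v=a_n\tilde\beta$, and note that $q(A_0)\le q(a_n\tilde\beta)$. With (7), this gives
$$\tfrac\mu2\|\theta^A-\theta\|^2+\nu n_+\le O(s\ell)+C\ell n_+ .$$
If $C_1$ is large, the last term is at most $\nu n_+/2$. Hence
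$$n_+\le M_1s,\qquad\|\theta^A-\theta\|^2\le M_1sL, \tag{8}$$
where $M_1$ does not depend on $M$. We now fix $M\ge1+M_0+M_1+K$.

We show by induction that $W$ stays small and anchored. This is true initially, and deletions do not change $W$. Suppose that $B$ is added. By (8), $W\cup B$ is small. In cases (i) and (ii) it is anchored, because $B$ is connected in $G^*$.

In case (iii) it is enough to show that $B$ is not separated from $A\cup S$. If it were, (F2) and (8) would give
$$w_B^A=\zeta_B+\{H(\theta-\theta^A)\}_B=\xi_B+o(\sqrt L).$$
By Lemmas 2 and 4(b), each statistic in (iii) would then be at most $(1+\varepsilon/8+o(1))\sqrt{2L}\,\hat\sigma_{j,B}$, a contradiction.

Thus (8) holds throughout. This proves the assertions on the number of moves, the model size and the estimation error.

*Third, we examine the final model.* Write $A=\tilde S$ and $w=w^A$, so that $w_A=0$. Setting $\theta_j^A$ to zero raises $q$ by at most $\Lambda|\theta_j^A|^2$. Adding $w_B/\Lambda$ to the coordinates in $B$ lowers $q$ by at least $\|w_B\|^2/\Lambda$. Since no move is available,
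$$|\theta^A_j|^2>\nu/\Lambda\quad(j\in A),\qquad\|w_B\|^2\le2\Lambda\nu|B\setminus A|\quad(B\text{ eligible}). \tag{9}$$

Let $V$ be the union of the $G^*$-components of $A\cup S$ that meet $S$. Put
$$T=S\setminus A,\qquad F=V\setminus S,\qquad Y=A\setminus V,\qquad\Delta=(\theta^\circ-\theta^A)_V.$$
The set $F$ is anchored, and $Y$ is separated from $V$. By (F2) and (8), the vector $\chi=H_{VY}\theta_Y^A$ is $o(\sqrt L)$. We have
$$w_V=w^\circ_V+H_{VV}\Delta-\chi. \tag{10}$$
Since $w_A=0$ and $w_S^\circ=0$, it follows that
$$\mu\|\Delta\|\le\|w_T\|+\|w_F^\circ\|+\|\chi\|. \tag{11}$$

We claim that $T=F=\emptyset$. Suppose not. By (6) and (9),
$$\|\Delta\|^2\ge cK\ell|T|+\nu|F|/\Lambda. \tag{12}$$
In particular $\chi=o(\|\Delta\|)$. If $C_1$ is large, (4) and (12) give $\|w^\circ_F\|\le\mu\|\Delta\|/4$.

Split $T$ into its $G$-components. Call a component $Q$ *isolated* if $|Q|<K$ and no edge of $G$ joins it to $A$. Let $T_0$ be the union of the isolated components. Every other component $Q$ is of one of two kinds.

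- If $|Q|<K$, then $Q$ together with one neighbour in $A$ is eligible by (i). So (9) gives $\|w_Q\|^2\le2\Lambda\nu|Q|$.
- If $|Q|\ge K$, cut a walk around a spanning tree of $Q$ into at most $3|Q|/K$ stretches of at most $K$ vertices. Extend each stretch to a connected subset of $Q$ of size $K$. These subsets cover $Q$ and are eligible by (ii). So (9) gives $\|w_Q\|^2\le6\Lambda\nu|Q|$.

Thus $\|w_{T\setminus T_0}\|^2\le6\Lambda\nu|T|$. If $K/C_1$ is large, (12) gives $\|w_{T\setminus T_0}\|\le\mu\|\Delta\|/4$. Inequality (11) now implies
$$\|w_{T_0}\|\ge\mu\|\Delta\|/4>0.$$

For an isolated $Q$, all entries of $H_{Q,V\setminus Q}$ have modulus at most $\gamma$. Hence (10) gives $w_Q=H_{QQ}\theta_Q^\circ+\pi_Q$, where the remainders jointly satisfy
$$\|\pi_{T_0}\|\le\gamma|V|\,\|\Delta\|+\|\chi\|=o(\|w_{T_0}\|).$$
Some isolated component $Q$ therefore has $w_Q\ne0$ and $\pi_Q=o(\|w_Q\|)$. For this component,
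$$H_{QQ}^{-1}w_Q=\theta^\circ_Q+o(\|\theta_Q^\circ\|).$$

Let $j\in Q$ maximize $|\theta^\circ_j|$. Since $|Q|<K$, the $j$th coordinate above equals $(1+o(1))\theta_j^\circ$. Since $\|H_{Q,S\setminus Q}\|\le\gamma s=o(1)$, (F3) gives $\hat\sigma_{j,Q}=\sigma_{j,S}+o(1)$. By (5), $Q$ is eligible under (iii). But (6) gives
$$\|w_Q\|^2\ge\tfrac12\mu^2\|\theta^\circ_Q\|^2\ge cK\ell|Q|>2\Lambda\nu|Q|$$
when $K/C_1$ is large. This contradicts (9). Hence $T=F=\emptyset$, and in particular $\tilde S\supseteq S$. ∎

**Proof of Theorem 2.** We keep the notation above. We have shown that $A=S\cup Y$ with $S$ and $Y$ separated. By (11), $\theta^A_S=\theta^\circ_S+o(\sqrt L)$. By (F2) and (F3), $\hat\sigma_{j,A}=\sigma_{j,S}+o(1)$ for $j\in S$. So (5) shows that Step 2 retains all of $S$.

Let $Q$ be a $G^*$-component of $Y$. It is separated from $A\setminus Q$, and $\theta_Q=0$. The equation $w_Q=0$, with (F2), (8) and Lemma 2, gives
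$$\theta_Q^A=H_{QQ}^{-1}\xi_Q+o(\sqrt L).$$
If $|Q|\ge K$, then $Q$ is anchored and $\|\theta_Q^A\|^2\le C\ell|Q|$. This contradicts (9) when $C_1$ is large. So $|Q|<K$. Lemmas 2 and 4(b) and (F3) then give
$$|\theta^A_j|\le(1+\varepsilon/8+o(1))\sqrt{2L}\,\hat\sigma_{j,A}<t_n\hat\sigma_{j,A},\qquad j\in Q.$$
Thus Step 2 discards all of $Y$, and $\hat S=S$. The rate of $\hat\beta$ follows from Lemma 1. ∎

**Proof of Theorem 3.** (a) Fix $\alpha\in(a,1)$ and $\eta>0$.

*First, we construct a nearly least favourable family.* For small $\kappa>0$, let $\varphi_0$ be the continuous function that equals $\psi$ outside $(-\kappa,0)$ and is linear on that interval. Put
$$\varphi(y|x)=\varphi_0(y)-\int\varphi_0(t)f(t|x)\,dt,\qquad\Phi(u|x)=\int_{-\infty}^u\varphi(y|x)f(y|x)\,dy.$$
Then $|\varphi|\le1$. Both $-\Phi(0|x)$ and $v(x)=\int\varphi(y|x)^2f(y|x)\,dy$ are within $C\kappa$ of $\tau(1-\tau)$. For a small $u_0>0$, define
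$$\vartheta(u,x)=-\frac{\int_0^uf(y|x)\,dy}{\Phi(u|x)},\qquad|u|\le u_0,$$
and extend $\vartheta$ as a constant in $u$ beyond $\pm u_0$. In this proof, constants in $O(\cdot)$ may depend on $\kappa$ and $u_0$. Uniformly in $x$, the function $\vartheta$ is Lipschitz in $u$ and vanishes at $u=0$. Almost everywhere,
$$\partial_u\vartheta(u,x)=\dot\vartheta(x)+O(|u|),\qquad\text{where }\ \dot\vartheta(x)=-f(0|x)/\Phi(0|x). \tag{13}$$

Let $P_\beta$ be the law of the sample when $y$ has conditional density
$$f(y|x)\{1+\vartheta(x^T\beta,x)\varphi(y|x)\}.$$
When $|x^T\beta|\le u_0$, this density has $\tau$th quantile $x^T\beta$. For the other $x$, replace it by $f(y-x^T\beta|x)$. If $u_0$ is small enough, the modified law obeys (1) with an error density in $\mathcal N_\eta$.

All vectors used below have at most $s$ nonzero entries, each of size $O(\sqrt{L/n})$. By C1 and $s^2L\log n=o(n)$, they satisfy $nP(|x^T\beta|>u_0)\to0$ uniformly. So the modification is negligible in total variation, and we work with $P_\beta$.

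The matrix $\Gamma=E\{\dot\vartheta(x)^2v(x)xx^T\}$ lies between $(1-C\kappa)\mathcal I$ and $(1+C\kappa)\mathcal I$. Put $\varrho_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$.

*Second, we expand likelihood ratios.* Change $\beta_j$ by $d/\sqrt{n\Gamma_{jj}}$, where $d=O(\sqrt L)$. Let $u$ and $u'$ be the old and new values of $x^T\beta$. The likelihood ratio $R_j$ of one observation satisfies
$$R_j-1=\frac{\{\vartheta(u',x)-\vartheta(u,x)\}\varphi(y|x)}{1+\vartheta(u,x)\varphi(y|x)}.$$
Thus $E_\beta R_j=1$ and $|R_j-1|\le\min\{1/2,\,C|u'-u|\}$. From (13), C1 and the Cauchy–Schwarz inequality,
$$nE_\beta(R_i-1)(R_j-1)=d^2\{\varrho_{ij}+O(\sqrt{sL/n})\}. \tag{14}$$

Suppose that $|d|\to\infty$. Expanding $\log R_j$ to second order and using Chebyshev's inequality shows that the log likelihood ratio of the sample is $-(1+o_p(1))d^2/2$ under the old law. Exchanging the roles of the two laws, it is $(1+o_p(1))d^2/2$ under the new law. These statements are uniform in $\beta$ and $j$.

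*Third, we choose a prior.* Let $S$ be uniform among sets of size $s$, and put $\beta_j=\alpha t^*/\sqrt{n\Gamma_{jj}}$ on $S$. Write $P_S$ for the resulting law. We have $\sum_j\varrho_{ij}^2\le C$, and $s\le p^{2/5}$ by C2. Hence
$$E\sum_{i\ne j\in S}\varrho_{ij}^2\le Cs^2/p\le Cp^{-1/5}.$$
Call $S$ *good* if this sum is at most $p^{-1/10}$. Good sets have prior probability tending to one, and they satisfy $[\Gamma_{SS}^{-1}]_{jj}=(1+o(1))/\Gamma_{jj}$. For small $\kappa$, the corresponding vectors therefore belong to $\Theta(a)$. It remains to show that the prior average of $P_S(\bar S=S)$ tends to zero for every selector $\bar S$.

Passing to subsequences, assume that $s$ is bounded or that $s\to\infty$. Put $d=0$ in the first case and $d=\alpha\sqrt{2\log s}$ in the second. For $j\in S$, obtain $P_{S,j}$ from $P_S$ by lowering $\beta_j$ by $d/\sqrt{n\Gamma_{jj}}$. We claim that, uniformly over good $S$,
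$$\Big\|P_S-\frac1s\sum_{j\in S}P_{S,j}\Big\|_{TV}\to0. \tag{15}$$

Only the case $s\to\infty$ needs proof, and we use the usual truncated second moment argument. Let $Z_j=dP_{S,j}/dP_S$ and $Z_j'=Z_jI(Z_j\le s^\alpha)$. Under $P_{S,j}$ we have $\log Z_j=(\alpha^2+o_p(1))\log s$, so $E_SZ_j'\to1$. Also $E_S(Z_j')^2\le s^\alpha$. For $i\ne j$, (14) and C2 give
$$E_SZ_i'Z_j'\le E_SZ_iZ_j\le\exp\big[2\log s\,\{p^{-1/20}+O(\sqrt{sL/n})\}\big]\to1.$$
So $s^{-1}\sum_jZ_j'\to1$ in $L^2(P_S)$. Since $E_S|Z_j-Z_j'|\to0$, this proves (15).

Finally, obtain $P_{S\setminus j}$ by setting $\beta_j=0$. This law depends only on the set $S\setminus\{j\}$. Since $\alpha t^*-d=(\alpha+o(1))\sqrt{2L}$, we have $\log(dP_{S,j}/dP_{S\setminus j})=(\alpha^2+o_p(1))L$ under $P_{S,j}$. Therefore
$$P_{S,j}(\bar S=S)\le o(1)+p^\alpha P_{S\setminus j}(\bar S=S).$$
Average over $S$ and over uniform $j\in S$. Given $S\setminus\{j\}$, the index $j$ is uniform on $p-s+1$ values, and the corresponding events $\{\bar S=S\}$ are disjoint. The average is thus at most $o(1)+p^\alpha/(p-s+1)\to0$. Together with (15), this proves (a).

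(b) Take $\eta\le c_4/2$ and $\tilde f\in\mathcal N_\eta$, and write $\omega=f(0|x)$. The weighted data obey (1) with the same $\beta$. Given $x$, the weighted error has density $\tilde f(\cdot/\omega\,|x)/\omega$. Given $\omega x$, its density is a mixture of these. So C1–C4 hold, with constants that depend only on the original model constants.

For the weighted data, $\Sigma$ becomes $\tau(1-\tau)\mathcal I$. The matrix $J$ becomes $E\{f(0|x)\tilde f(0|x)xx^T\}$, which is within $C\eta$ of $\tau(1-\tau)\mathcal I$. Hence $\mathrm{se}_j\le(1+C\eta)\mathrm{se}^*_{j,S}$.

Choose $\varepsilon$ and $\eta$ so that $(1+\varepsilon)(1+C\eta)\le a$. The first part of C5 then holds on $\Theta(a)$. The second part holds if $s\le p^c$ with $c$ small, because $|\beta_j|\ge\sqrt{L/(Cn)}$ on the support. Theorem 2 completes the proof. ∎

**Proof of Proposition 1.** Let $f_0$ be the error density at zero.

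(a) Fix an integer $s>2R^2$, and let $\mathbf 1_S$ be the indicator vector of $S$. Put
$$d=\frac1{f_0}\sqrt{\frac{2L\tau(1-\tau)}n},\qquad\Sigma=I_p-\frac{1-1/s}{s}\mathbf 1_S\mathbf 1_S^T,\qquad\beta_0=\sqrt2Rd\,\mathbf 1_S.$$
The eigenvalues of $\Sigma$ are $1/s$ and $1$, and $[\Sigma_{SS}^{-1}]_{jj}\le2$. So $\beta_{0j}\ge R\sqrt{2L}\,\mathrm{se}_j$ on $S$, while $\beta_0^T\Sigma\beta_0=2R^2d^2$.

Let $\mathcal D(v)=\sum_i\{\rho_\tau(y_i)-\rho_\tau(y_i-x_i^Tv)\}$ be the reduction in loss achieved by $v$. By (2) and Chebyshev's inequality, $\mathcal D(\beta_0)=(R^2+o_p(1))nf_0d^2$. Since $s$ is fixed, the oracle part of the proof of Lemma 1 shows that maximizing over vectors supported on $S$ adds only $O_p(1)$. This is negligible because $nd^2\asymp L$.

Given the responses, the scores $\sum_ix_{ij}\psi(y_i)$, $j\notin S$, are independent centered normal variables with common variance $(1+o_p(1))n\tau(1-\tau)$. Each of the $s$ largest is therefore $(1+o_p(1))nf_0d$. Let $v$ equal $d$ on these $s$ indices and zero elsewhere. By (2), $\mathcal D(v)$ is $(s+o_p(1))nf_0d^2$ minus a sum of integral terms.

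For a fixed choice of $s$ indices outside $S$, each integral term has mean $(s/2+o(1))f_0d^2$. For $i\ge2$, its $i$th moment is at most $CE|x^Tv|^{i+1}\le i!\,\{O(d)\}^{i+1}$. By Bernstein's inequality, the sum deviates from its mean by $O(\sqrt{nd^3L}+dL)=o(nd^2)$, simultaneously for all of the at most $p^s$ choices, with probability tending to one. Hence $\mathcal D(v)=(s/2+o_p(1))nf_0d^2$. Since $s/2>R^2$, this model fits better than $S$.

(b) Let $\Sigma$ have unit diagonal, correlation $\varrho$ within each of $s$ disjoint pairs, and no other correlations. Put $d=Rt^*\sqrt{\tau(1-\tau)/n}/f_0$. Under $P_0$, let the first member of each pair have coefficient $d$. Obtain $P_i$, with support $S_i$, by moving the $i$th coefficient to the other member of its pair. All these vectors satisfy the signal condition.

Under $P_i$,
$$\log(dP_i/dP_0)=(1+o_p(1))nd^2(1-\varrho),\qquad nd^2=O(R^2L).$$
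Choose a fixed $\varrho<1$ so that $nd^2(1-\varrho)\le\alpha L/3$. Then every selector $\bar S$ satisfies
$$\frac1s\sum_{i=1}^sP_i(\bar S=S_i)\le o(1)+\frac{p^{\alpha/2}}s\sum_{i=1}^sP_0(\bar S=S_i)\le o(1)+p^{-\alpha/2}\to0.\qquad∎$$
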